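# GwAC Simulates Synchronous GNNs with a Two-Step Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the main theorem on GwAC, the framework of Faber and Wattenhofer for Graph Neural Networks (GNNs) with asynchronous communication. The theorem states that GwAC can simulate the synchronous network GIN. Its existing proofs build a synchronizer from pulses, acknowledgments, and safe nodes. We show that two steps per message are enough: add the message to one of two sums, and advance by one layer if the first sum is complete. The proof consists of one invariant and one extremal choice. It keeps the original state size of $2d+4$ and holds for every graph and every order of delivery. We also extend the rule to other aggregations, including attention.

## 1 Introduction

A synchronous GNN updates all nodes at once, and each node sees the aggregate of its neighborhood. In GwAC [4], a node acts only when a message arrives. It does not learn who sent the message, and it answers with a single broadcast. Faber and Wattenhofer show that these restrictions cost no expressiveness: a GwAC network with states of size $2d+4$, started at one node, simulates a GIN of width $d$ with one round of pulses per layer [4, Lemma 3].

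Their construction prevents messages from arriving early. This takes acknowledgments, a notion of safety, and separate rules for waking up. However, an early message is at most one layer early, so we can simply add it to a second sum. A different question then remains. A node may become ready for two layers at once, but it can broadcast only once. We let it postpone the second layer, and we show that another message always comes to trigger it. Our contributions are:

- We replace the eight-row transition table of [4] with a two-step rule. The rule has no acknowledgments, no safe nodes, and no separate case for a node's first message.
- We prove the simulation theorem from two short lemmas, without using any earlier result. The proof includes the fact that every node finishes, which the earlier proofs do not address.
- We recover the extensions in [4] and also simulate graph attention.

## 2 Related Work

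**Simulation proofs.** We know of two proofs, both modeled on Awerbuch's $\alpha$ synchronizer [1]. The first [3] treats a simplified GIN with identity messages and uses a six-row table on states of size $d+3$. The second [4] treats GIN and uses an eight-row table, three auxiliary lemmas, and a corollary. Both argue that a node holds the right embedding whenever it sends a pulse. Neither shows that all pulses are eventually sent. In fact, the table printed in [4] stalls on a single edge (Appendix A).

**Synchronizers without acknowledgments.** The textbook simple synchronizer [6, 8] waits for one message per neighbor in every round, so neighbors stay within one round of each other. We borrow this idea, and Lemma 1 is its usual invariant. That synchronizer is not itself a GwAC network, because its processes may send several rounds of messages without receiving anything in between. This already happens when a leaf wakes up. Our additions are the rule that fires at most once per message, the progress argument for it (Lemma 2), and the encoding in $2d+4$ entries.

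**Incremental computation.** Sending changes instead of values is standard in graph processing [11] and incremental GNN inference [7]. Dudzik et al. [2] study such updates algebraically as cocycles. We use this idea only for the extension in Appendix B.

## 3 GwAC without Acknowledgments

Let us first fix the two models. Let $G=(V,E)$ be a finite simple undirected graph with features $X_v\in\mathbb R^d$. As in [4], a GIN [10] with $L$ layers computes

$$h_v^0=X_v,\qquad h_v^{l+1}=U_{l+1}\Big(h_v^l+\sum_{w\in N(v)}M_l(h_w^l)\Big)\quad(0\le l<L).\tag{1}$$

The functions $U_l,M_l:\mathbb R^d\to\mathbb R^d$ are arbitrary and may differ between layers. We also set $U_0=\mathrm{id}$ and $M_L=0$.

A GwAC network keeps a state at every node and a collection of pending messages. Each step delivers one pending message to its receiver. The function `GATE` may discard the message. Otherwise, `UPDATE` computes a new state from the old state and the message. Then `MESSAGE` computes, from the new state and the message, one message that is sent to all neighbors. We allow any order of delivery, which covers both the chronological order and the random delays in [4]. A run ends when nothing is pending.

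We adopt three conventions from [4]. Each node knows its degree $D$. Initially, only `origin` messages are pending, finitely many and at least one per connected component. A node stays silent by sending a `noop`, which `GATE` always discards, so the proofs can ignore these messages.

**Definition 1 (Simulation, after [4]).** *A GwAC network simulates a synchronous GNN if, on every graph, for all features, and in every run, each node $v$ computes $h_v^0,\dots,h_v^L$.*

### 3.1 The Simulation

Every node holds a *level* $k$ and two accumulators $a,b\in\mathbb R^d\times\mathbb Z$. We call the two parts of an accumulator its *vector* and its *count*. A message is a pair $(j,m)$ of an integer tag and a payload $m\in\mathbb R^d\times\mathbb Z$. The `origin` message is $(-1,0)$.

**Algorithm 1:** The rule at node $v$.

```
initially   k = -1,  a = (X_v, D),  b = 0

on message (j, m), provided k < L:
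1   if j = k then a ← a + m else b ← b + m
2   if count(a) = D then fire:
        k ← k + 1;   h ← U_k(vector(a))
        a ← b + (h, 0);   b ← 0
        send (k, (M_k(h), 1)) to all neighbors        # the k-pulse of v
```

The accumulator $a$ starts with count $D$, so a node fires on its first message. A node sends each pulse at most once, since firing raises its level. Appendix A shows an example run.

For the two lemmas, let $G$ be connected with at least one edge. Let $R_v^l$ be the sum of the payloads of the $l$-pulses that $v$ has received so far.

**Lemma 1 (Correctness).** *Initially and after every delivery, each node $v$, at level $k$, satisfies:*

1. *For $0\le l\le k$, the firing that took $v$ to level $l$ produced $h=h_v^l$. If $l\ge1$, then $v$ had by that time received the $(l-1)$-pulse of every neighbor.*
2. *If $k<L$, then $b=R_v^{k+1}$. Moreover, $a=(h_v^k,0)+R_v^k$ if $0\le k<L$, and $a=(X_v,D)$ if $k=-1$.*

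**Proof.** Both claims hold initially. Suppose they hold for all nodes just before a delivery to a node $v$ at level $k<L$. By claim 1 for $v$, all pulses of layers below $k$ have already reached $v$. By claim 1 for its neighbors, none of them has reached level $k+2$, because $v$ has not sent its $(k+1)$-pulse. Hence the message is a $k$-pulse, a $(k+1)$-pulse, or an `origin` with payload zero. In each case, step 1 preserves claim 2.

Suppose that $v$ now fires, moving from level $k$ to $k+1$. If $k=-1$, it produces $X_v=h_v^0$. If $k\ge0$, the count $D$ means that $v$ has received the $k$-pulse of every neighbor. The vector of $a$ is therefore $h_v^k+\sum_{w\in N(v)}M_k(h_w^k)$, and $v$ produces $h_v^{k+1}$. This gives claim 1. The new accumulators are $a=(h_v^{k+1},0)+R_v^{k+1}$ and $b=0=R_v^{k+2}$, which gives claim 2. ∎

**Lemma 2 (Progress).** *Every run ends, and it ends with all nodes at level $L$.*

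**Proof.** Each node fires at most $L+1$ times, so the run ends. Each node fires on its first message, so by connectivity all nodes reach level $0$.

Let $k\ge 0$ be the lowest final level, and suppose $k<L$. Among the nodes that end at level $k$, let $v$ be the one that reached it first. Take any neighbor $w$. Then $w$ fires at some time after $v$ reaches level $k$. If $w$ ends at level $k$, this holds by the choice of $v$. Otherwise, it holds because $w$ needs the $k$-pulse of $v$ to reach level $k+1$ (Lemma 1).

Thus $v$ is already at level $k$ when its last message arrives. All its neighbors end at level $k$ or higher, so with this message $v$ has received all $D$ of their $k$-pulses. The count of $a$ is then $D$ after step 1, and $v$ fires again, a contradiction. ∎

**Theorem 1 (Synchronous Simulation).** *Every GIN of width $d$ is simulated by a GwAC network with states of size $2d+4$, including the degree, and messages of size $d+2$. One round of pulses corresponds to one layer: each node $v$ sends each neighbor exactly one $l$-pulse, at the moment it computes $h_v^l$.*

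**Proof.** Lemmas 1 and 2 settle every component that has an edge. An isolated node needs no communication. We let it repeat step 2 until $k=L$ while it handles its `origin`, which evaluates (1) with empty sums.

It remains to write the rule in GwAC's format. The state $(D,k,a,b)$ has $2d+4$ entries. Right after a firing we know that $b=0$, so we store $(h,-1)$ in its place. At the next message, `UPDATE` first resets such an entry to $0$ and then runs steps 1 and 2. The stored count is therefore $-1$ exactly when the latest update fired. In this case `MESSAGE` outputs $(k,(M_k(h),1))$, and otherwise it outputs the `noop` $(-2,0)$. Finally, `GATE` discards every `noop`, and it discards all messages once $k=L$. In particular, $h_v^L$ remains in the final state. ∎

### 3.2 Further Simulation Scenarios

Theorem 1 already covers disconnected graphs, several starting nodes, and layer-dependent functions.

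**Other layer shapes.** For layers of different sizes, we pad with zeros to the largest size. For skip connections, we append earlier embeddings to the current one. For GIN's optional self-weight $1+\varepsilon$, we scale $h$ when adding it to $a$.

**Max, mean, and GCN.** The lemmas use only that the aggregation is associative and commutative. We may replace the addition of vectors by any such operation, with a neutral element adjoined if necessary. We then keep the latest embedding in an extra field $s$ instead of adding it to $a$, and a firing may apply any function of $s$, $D$, and the aggregate. This gives max aggregation directly, and mean aggregation after division by $D$. For GCN [5], the sender and the receiver each apply their own factor $(D+1)^{-1/2}$.

**GAT.** Faber and Wattenhofer exclude graph attention [9] because its weights depend on the whole neighborhood. This dependence is only a common denominator:

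$$h_v^{l+1}=\sigma\left(\frac{\sum_{w\in N(v)\cup\{v\}}e_{vw}\,Wh_w^l}{\sum_{w\in N(v)\cup\{v\}}e_{vw}}\right),$$

where $e_{vw}>0$ is a function of $h_v^l$ and $h_w^l$. We insert an identity layer before every GAT layer, so that $s=h_v^l$ at both levels $2l$ and $2l+1$. Even pulses carry a zero vector, and the $(2l+1)$-pulse of $w$ carries $h_w^l$. By the proof of Lemma 1, this pulse reaches $v$ at level $2l$ or $2l+1$. So $v$ can turn its vector into $(e_{vw}Wh_w^l,\ e_{vw})$ before step 1. When $v$ fires to level $2l+2$, it adds its own term, divides, and applies $\sigma$. Several heads run side by side.

**Unknown degrees.** The construction in [4] reads node degrees, and a footnote there suggests finding them by flooding. Appendix B gives a direct simulation without degrees, at a higher cost.

## 4 Complexity

Every node sends $L+1$ pulses to each neighbor, for a total of $2(L+1)|E|$. The protocol in [4] is designed to send $L$ pulses and $L$ acknowledgments to each neighbor. Our state has the same size as theirs, and our messages have $d+2$ entries instead of $d+4$.

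GwAC stops after a given budget of deliveries, and this budget also counts `noop` messages. Let $\Delta$ be the maximum degree and $o$ the number of `origin` messages. Each delivery of a pulse or an `origin` creates at most $\Delta$ `noop` messages. A budget of $(\Delta+1)\big(o+2(L+1)|E|\big)$ therefore suffices for every order of delivery.

## 5 Conclusion, Limitations, and Future Work

We proved that GwAC simulates GIN with a rule that adds each message to a sum and fires at most once. Early messages fit into a second sum, and a postponed firing is always triggered by a later message. These two facts replace the acknowledgment protocol and its case analysis.

Like the original theorem, ours assumes exact arithmetic, reliable delivery, and transition functions that can test integer counters. It says nothing about whether training finds such a rule. It would be interesting to test whether the shorter rule is easier to learn.

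## A An Example Run

Let $G$ be a single edge $\{x,y\}$, let $L=1$, and start at $x$.

| Delivery | Step 1 adds to | Step 2 computes | Pulse sent |
|---|---|---|---|
| `origin` to $x$ | $a$ | $h_x^0$ | 0 |
| 0-pulse to $y$ | $b$ | $h_y^0$ | 0 |
| 0-pulse to $x$ | $a$ | $h_x^1$ | 1 |
| 1-pulse to $y$ | $b$ | $h_y^1$ | 1 |

Node $x$ discards the last pulse. After the second row, $y$ has everything it needs for $h_y^1$ but has used its broadcast. The 1-pulse of $x$ triggers the postponed firing. This is why nodes also send a pulse for layer $L$.

Let us compare this with Table 1 of [4], in the notation used there. Both nodes start with counters $w=0$ and $u=1$. Node $x$ handles the `origin` by row 3. Node $y$ handles the resulting pulse by row 4 and sets $w=-1$. Node $x$ updates by row 5 and sends an `ack`. Node $y$ handles it by row 8 and sends a `noop`. The run ends before $y$ computes $h_y^1$.

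## B Simulation without Degrees

Without degrees, we let nodes evaluate all layers on whatever they have received and send corrections later.

**Lemma 3.** *Every GIN is simulated by a GwAC network that does not read node degrees. The embeddings are correct at the end of every run.*

**Proof.** Messages consist of $L+1$ blocks in $\mathbb R^d$, and `origin` is the zero message. Node $v$ stores $X_v$, the sum $z=(z_0,\dots,z_L)$ of the messages it has received, and the sum $y$ of its broadcasts. From these it computes

$$g_v^0=X_v,\qquad g_v^l=U_l(g_v^{l-1}+z_l),\qquad F_v(z)=\big(\mathbf 1,\ M_0(g_v^0),\ \dots,\ M_{L-1}(g_v^{L-1})\big).$$

On a message $m$, the node adds $m$ to $z$, stores the difference $F_v(z)-y$, and sets $y=F_v(z)$. It broadcasts the difference if it is nonzero and stays silent otherwise.

Because of the constant block $\mathbf 1$, every node broadcasts on its first message. Hence all nodes wake up. Every later broadcast has the form $F_v(z+m)-F_v(z)$, where $z$ is the previous sum. Block $l$ of $F_v$ depends only on blocks of $z$ below $l$, so the first nonzero block of this broadcast comes strictly after that of $m$. Each first broadcast therefore triggers a cascade of depth at most $L$, and the run ends.

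At the end, every broadcast has been delivered. So each node $v$ holds $z_l=\sum_{w\in N(v)}M_{l-1}(g_w^{l-1})$ for $1\le l\le L$. The values $g_v^l$ thus satisfy the recursion (1), and $g_v^l=h_v^l$. ∎

This network has width $O(Ld)$, and the bound on its messages is exponential in $L$. Theorem 1 does not depend on it.
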